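# Distributed Dual Subgradient Methods with Memory and the Limits of Price Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual subgradient (DDSG) methods with averaging have error $O(1/\sqrt T)$ after $T$ rounds, and their iterates move more smoothly than those of vanilla DDSG. We determine how smooth the prices posted to the agents can be at this rate. We measure roughness by the mean, or the root mean square, of the normalized $s$-th difference of the prices, for real $s\ge1$. When the number of coupling constraints is unrestricted, the least worst-case roughness has order $(\log T)^{s-1/2}$ for $s<3/2$, $(\log T)^{3/2}$ for $s=3/2$, and $T^{s-3/2}$ for $s>3/2$. The lower bound holds on linear programs for all randomized methods that learn about the problem through price responses. One fully distributed algorithm, given the horizon and bounds on the problem data, attains it for all $s$ simultaneously on any fixed network. In contrast, the constant step-size DDSG method with averaging can have roughness $\Omega(T^{(s-1)/2})$ for every $1<s<2$.

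## 1 Introduction

Dual decomposition coordinates agents through prices. It applies to problems of the form

$$
\mathcal P:\quad \underset{x_j\in\mathbb X_j}{\text{minimize}}\ \sum_{j=1}^N f_j(x_j)\quad\text{subject to}\quad \sum_{j=1}^N g_j^{\rm E}(x_j)=0,\quad \sum_{j=1}^N g_j^{\rm I}(x_j)\le0 .
$$

Each $\mathbb X_j$ is compact and convex, $f_j$ and $g_j^{\rm I}$ are continuous and convex, and $g_j^{\rm E}$ is affine. In every round, agent $j$ responds optimally to a local multiplier vector, which we call its *price*, and exchanges a message with its neighbors.

In vanilla DDSG (see [13]), prices can jump by order $1/\sqrt T$ in each of the $T$ rounds. Nesterov and Shikhman [10, 11] post running means of the multipliers instead. Distributed versions appear in [5, 6], and Liu, Bose, Nguyen, Guo, Doan and Beck [7] prove an $O(1/\sqrt T)$ rate with a constant step-size. Vanilla DDSG with averaged outputs has the same rate. The advantage that [7] stresses, and demonstrates on tie-line scheduling, is smoothness. It matters when iterates are implemented on a physical system, whose response can be observed only at the current iterate.

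In this paper, we ask how far that advantage can be pushed. Primal outputs can be filtered after the responses arrive. Prices cannot, because they determine what the algorithm learns. We therefore study the $s$-th differences of the prices, and make three contributions.

- *A lower bound for all price-based methods (Theorem 1).* With polynomially many constraints, accuracy $\epsilon$ forces roughness that is a power of $\log(1/\epsilon)$ for $1\le s\le3/2$, and of order $\epsilon^{3-2s}$ for $s>3/2$. Running more rounds does not help.

- *A matching distributed algorithm (Theorem 2).* We take each subgradient step from a mixture of $O(\log T)$ running means. This retains the $O(1/\sqrt T)$ rate and meets the lower bound for every $s$, including the logarithmic factors. In particular, the optimal total distance traveled by the prices is $\Theta(\sqrt{\log T})$.

- *A separation from averaging alone (Proposition 1).* On a scalar problem, the prices of the algorithm in [7] oscillate throughout the run. Their roughness exceeds the optimum by a power of $T$ for every $1<s<2$.

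Earlier work on trajectories mostly concerns the path length of specific algorithms. Gupta, Balakrishnan and Ramdas [4] obtain $\Theta(\sqrt{\log\kappa})$ for gradient descent on high-dimensional quadratics with condition number $\kappa$. Ryu [12] shows that Nesterov's flow can have infinite length. Closest to our lower bound is the work of Carmon et al. [2]. They use Nemirovski's function [8] to show that order $r^{-2/3}$ queries are needed when each query reveals a ball of radius $r$. Our exponent $3/2$ comes from the same scaling. Our hard instance combines Nemirovski's chain with geometrically decaying scales, in the spirit of [4], and with randomly hidden directions as in [14]. We know of no earlier tight bounds on fractional differences of the query points, and of no earlier order-optimal method that stays smooth up to order $3/2$.

## 2 The dual subgradient method with memory

Let $g_j$ stack $g_j^{\rm E}$ and $g_j^{\rm I}$. Let $\mathbb Z=\mathbb R^{M^{\rm E}}\times\mathbb R_+^{M^{\rm I}}$ be the set of multipliers, with projection $\pi_{\mathbb Z}$. Define

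$$
\mathcal L_j(x_j,z)=f_j(x_j)+z^\top g_j(x_j),\qquad \mathcal D_j(z)=\min_{x_j\in\mathbb X_j}\mathcal L_j(x_j,z),
$$

and write $f,g,\mathcal L,\mathcal D$ for the sums over the agents. We assume throughout that $\|g_j\|\le G$ on $\mathbb X_j$, and that $\mathcal L$ has a saddle point $(x^\star,z^\star)$ with $\|z^\star\|\le R$ and value $\mathcal P^\star$. The primal and dual errors are

$$
\mathscr E_P(x)=f(x)-\mathcal P^\star+2R\|\pi_{\mathbb Z}[g(x)]\|,\qquad \mathscr E_D(z)=\mathcal P^\star-\mathcal D(z).
$$

Since $\mathcal P^\star\le\mathcal L(x,z^\star)\le f(x)+R\|\pi_{\mathbb Z}[g(x)]\|$, the primal error dominates both $|f(x)-\mathcal P^\star|$ and $R\|\pi_{\mathbb Z}[g(x)]\|$.

To measure roughness, extend the prices $z(1),\dots,z(T)$ by the flat start $z(t)=0$ for $t\le0$. Let $B$ be the backward shift, and let $\Delta^s=(1-B)^s=\sum_{n\ge0}(-1)^n\binom snB^n$. For $s\ge1$ and $p\ge1$, set

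$$
\mathscr R_{s,p}(z)=T^s\Big(\frac1T\sum_{t=1}^T\|\Delta^sz(t)\|^p\Big)^{1/p}.
$$

This is the discrete $L^p$ norm of the $s$-th derivative when the run is rescaled to unit duration. It is nondecreasing in $p$. For example, $\mathscr R_{1,1}$ is the path length and $\mathscr R_{2,2}$ is the root-mean-square acceleration. Our bounds are expressed through

$$
\Phi_s(T)=\begin{cases}(\ln T)^{s-1/2},&1\le s<3/2,\\ (\ln T)^{3/2},&s=3/2,\\ T^{s-3/2},&s>3/2.\end{cases}
$$

The lower bound needs only one agent. In round $t$, a *price-based method* posts $z(t)\in\mathbb Z$. It receives a minimizer $X(t)$ of $\mathcal L(\cdot,z(t))$, together with $f(X(t))$ and $g(X(t))$. The tie-breaking rule is part of the instance. Computation, memory and randomization are unrestricted. After $T$ rounds, the method outputs any $\hat z\in\mathbb Z$ and a convex combination $\hat x$ of the responses. A run is *$\epsilon$-accurate* if at least one of $\mathscr E_P(\hat x)$ and $\mathscr E_D(\hat z)$ is at most $\epsilon GR$.

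**Theorem 1.** *For each $s\ge1$ there are $c_s,\epsilon_s>0$ with the following property. For every $\epsilon\in(0,\epsilon_s]$ and every $T$, there is a finite family of single-agent linear programs, with a number of coupling constraints polynomial in $T$ and $1/\epsilon$, such that any price-based method that is $\epsilon$-accurate with probability at least $2/3$ on each member satisfies, on some member and with probability at least $1/2$,*

$$
\mathscr R_{s,1}(z)\ge c_sR\,\Phi_s(\epsilon^{-2}).
$$

We now present the matching algorithm. Let $W$ be a doubly stochastic matrix that respects the communication graph, with $\sigma:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$. Take $T\ge55$, so that $L:=\ln T\ge4$. The averaging weights $\theta_t$ and step-sizes $\eta_t$ are

$$
\begin{gathered}
\ell_t=\frac1{\max\{t/T-1/2,\ L^{-1/2}\}},\qquad\theta_t=\frac{\ell_t^2}T,\\
A_T=\frac RG\sqrt{(1-\sigma)T},\qquad A_{t-1}=(1-\theta_t)A_t,\qquad\eta_t=\theta_tA_t .
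\end{gathered}
$$

Let $J=\lfloor\log_2(T/L)\rfloor$. For $k=1,\dots,J$, the memory weights are

$$
m_k=\frac1{10}\Big(\frac1J+\frac1{k^2}+\frac1{(J+1-k)^2}\Big),\qquad \omega_k=2^{-k}m_k,
$$

and $\omega_0=m_0=1-\sum_{k\ge1}\omega_k$. Note that $\sum_{k\ge1}m_k\le1/2$.

> **Algorithm 1: Distributed dual subgradient with memory to solve $\mathcal P$.**
>
> Set $z_j(0)=v_j(0)=y_{j,k}(0)=0$. For $t=1,\dots,T$, each agent $j$ computes:
>
> 1. $z_j(t)=(1-\theta_t)z_j(t-1)+\theta_tv_j(t-1)$.
> 2. $X_j(t)\in\arg\min_{x_j\in\mathbb X_j}\mathcal L_j(x_j,z_j(t))$.
> 3. $x_j(t)=(1-\theta_t)x_j(t-1)+\theta_tX_j(t)$, where $x_j(0):=X_j(1)$.
> 4. $w_j(t)=\sum_{k=0}^J\omega_ky_{j,k}(t-1)$.
> 5. $v_j(t)=\pi_{\mathbb Z}\big[\sum_iW_{ji}w_i(t)+\eta_tg_j(X_j(t))\big]$.
> 6. $y_{j,k}(t)=(1-2^{-k})y_{j,k}(t-1)+2^{-k}v_j(t)$ for $k=0,\dots,J$.

Each round uses one local minimization and one message, $w_j(t)$. Lines 1–3 are weighted Nesterov–Shikhman averaging. Lines 4 and 6 are the new ingredient: mixing in $y_{j,k}$ damps oscillations on the time scale $2^k$. This adds a mean delay of about $m_k$ rounds, and the rate survives because these delays are summable. The dissipative effect of memory kernels is classical for Volterra equations [9].

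**Theorem 2.** *Let $T\ge55$ and $\bar z(T)=\frac1N\sum_jz_j(T)$. Algorithm 1 satisfies*

$$
\mathscr E_P(x(T))+\mathscr E_D(\bar z(T))\le\frac{CNGR}{\sqrt{(1-\sigma)T}}\tag{1}
$$

*and, simultaneously for all $s\ge1$,*

$$
\Big(\frac1N\sum_{j=1}^N\mathscr R_{s,2}(z_j)^2\Big)^{1/2}\le C_sR\,\Phi_s(T)\times\begin{cases}1,&s\le3/2,\\(1-\sigma)^{-1/2},&s>3/2.\end{cases}\tag{2}
$$

*Here $C$ is an absolute constant and $C_s$ depends only on $s$.*

Take $N=1$ and any constant $C'\ge C$. Together, the theorems show that the least worst-case value of $\mathscr R_{s,p}$ among $(C'/\sqrt T)$-accurate methods is $\Theta(R\,\Phi_s(T))$, for all $s\ge1$ and $p\in[1,2]$. The dependence on $T$ is also tight on any fixed network: give the hard instance to one agent and zero data to the others. Moreover, (1) bounds suboptimality and constraint violation separately.

The method of [7] falls short of this limit, even after its initial transient.

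**Proposition 1.** *Fix $\eta_0>0$ and $s\in[1,2]$. For all large $T$, there is a scalar single-agent instance with $G=R=1$ and unique responses on which [7, Algorithm 1] with $\eta=\eta_0/\sqrt T$ satisfies*

$$
\mathscr R_{1,1}(z)\ge c\ln T,\qquad\mathscr R_{s,1}(z)\ge c\,T^{(s-1)/2},
$$

*where $c>0$ depends only on $\eta_0$ and $s$. The second bound persists if the prices in rounds $1\le t\le T/2$ are replaced by arbitrary values.*

The proof is in Appendix A. At $s=3/2$, Algorithm 1 thus reduces the roughness from $\Omega(T^{1/4})$ to $O((\log T)^{3/2})$.

Below, $\lesssim$ and $\gtrsim$ hide constants that depend at most on $s$.

## 3 Proof of Theorem 1

By scaling, assume $G=R=1$. The coefficients of $(1-B)^{-s}$ are

$$
b_n=\prod_{m=1}^n\Big(1+\frac{s-1}m\Big)\lesssim(n+1)^{s-1}.
$$

Hence any sequence $u$ that vanishes for $t\le t_0$ satisfies

$$
\|u(t)\|\lesssim(t-t_0)^{s-1}\sum_{r=t_0+1}^t\|\Delta^su(r)\|,\qquad t>t_0.\tag{3}
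$$

The proof has four steps:

- (a) We construct a random linear program with $K$ hidden directions.
- (b) We show that prices are nearly orthogonal to each direction until it is revealed.
- (c) We show that an accurate run must reveal all directions and move along each.
- (d) We convert these movements into a bound on the roughness.

• *Step (a). The instance.* Choose

$$
(K,\lambda)=\begin{cases}\big(\lfloor1/\epsilon\rfloor,\ \tfrac14\ln(1/\epsilon)\big),&s\le3/2,\\ \big(\lfloor\epsilon^{-2}/64\rfloor,\ 1\big),&s>3/2,\end{cases}
$$

and put $\beta=e^{-\lambda/K}$ and $\rho=K^{-1/2}$. For small $\epsilon$, we have

$$
\lambda\ge1,\qquad K/(2\lambda)\ge\sqrt K\ge2,\qquad\beta^K\rho>2\epsilon.
$$

Also put

$$
\bar R=8+\Phi_s(\epsilon^{-2}),\qquad\delta=\frac1{4K^2T^s},\qquad H=\Big\lceil\frac{6K(T+1)\bar R^2}{\delta^2}\Big\rceil.
$$

Split the coordinates of $\mathbb R^{KH}$ into $K$ blocks of size $H$. Independently for each $i$, let $a_i$ be a uniformly random coordinate vector from block $i$. Fix a finite set $\mathcal U$ of unit vectors such that $\min_{\nu\in\mathcal U}\nu^\top z\le-\|z\|/2$ for all $z$.

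Let $\mathbb X$ be a simplex, let $f$ and $g$ be linear, and impose the $KH$ constraints $g(x)=0$. The values of $(f,g)$ at the vertices are:

- $(0,0)$ at one *null* vertex;
- $(3,\nu)$ at a *slack* vertex for each $\nu\in\mathcal U$;
- $(-\beta^i\rho,\ \beta^ia_i)$ at *hidden* vertex $i$, for $i=1,\dots,K$.

The agent returns the first minimizing vertex in a fixed order. The dual function is

$$
\mathcal D(z)=\min\Big\{0,\ \min_{\nu\in\mathcal U}(3+\nu^\top z),\ \min_i\beta^i(a_i^\top z-\rho)\Big\}.
$$

The null vertex is feasible with cost zero, and the unit vector $z^\star=\rho\sum_ia_i$ has $\mathcal D(z^\star)=0$. They therefore form a saddle point, and $\mathcal P^\star=0$. The slack vertices keep the set of saddle points bounded, as assumed in [7].

• *Step (b). Unrevealed directions.* Write $z(T+1)=\hat z$. Let $t_i$ be the first round in which a hidden vertex of index at least $i$ is returned, with $t_i=T+1$ if there is none.

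Run the method with the same random seed against an agent that ignores the hidden vertices $i,\dots,K$. This auxiliary run is independent of $a_i$, and its prices agree with the true ones for $t\le t_i$. A vector of norm at most $\bar R$ has at most $\bar R^2/\delta^2$ entries of magnitude above $\delta$. A union bound over $i$ and $t$ shows that, with probability at least $5/6$,

$$
|a_i^\top z(t)|\le\delta\quad\text{whenever } t\le t_i\text{ and }\|z(t)\|\le\bar R.\tag{4}
$$

Thus (4) and $\epsilon$-accuracy hold together with probability at least $1/2$. By averaging, the same is true for some fixed $a_1,\dots,a_K$. We prove the bound on this event.

If $\|z(t)\|>\bar R$ for some $t\le T$, then (3) with $t_0=0$ already gives $\mathscr R_{s,1}(z)\gtrsim\bar R$. We may therefore assume $\|z(t)\|\le\bar R$ for all $t\le T$.

• *Step (c). Forced movements.* We first show that $t_K\le T$. Suppose not. If $\|\hat z\|>\bar R$, a slack vertex gives $\mathcal D(\hat z)\le-1$. Otherwise, (4) gives $\mathcal D(\hat z)\le\beta^K(\delta-\rho)<-\epsilon$. In both cases $\mathscr E_D(\hat z)>\epsilon$.

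By (4), hidden vertex $K$ also has a negative Lagrangian in every round, so the null vertex is never returned. Every other vertex satisfies $f+2z^{\star\top}g\ge\beta^K\rho$. Hence

$$
\mathscr E_P(\hat x)\ge f(\hat x)+2z^{\star\top}g(\hat x)>\epsilon,
$$

which contradicts accuracy.

Next, $(1-\beta)\rho\ge\rho/(2K)>2\delta$, so $\beta^i(\rho-\delta)>\beta^{i+1}(\rho+\delta)$. By (4), in round $t_i$ vertex $i$ has a strictly smaller Lagrangian than every later hidden vertex. It is therefore the vertex returned, and $t_1<\dots<t_K\le T$.

Now let $1\le n\le K/(2\lambda)$ and $i\le K-n$. In round $t_{i+n}$, the Lagrangian of vertex $i$ is at least that of vertex $i+n$, which is at least $-\beta^{i+n}(\rho+\delta)$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we obtain

$$
a_i^\top z(t_{i+n})\ge\rho(1-\beta^n)-\delta\ge\frac{\lambda n}{4K^{3/2}}.\tag{5}
$$

• *Step (d). Adding up the movements.* Define $u(t)\in\mathbb R^K$ by $u_i(t)=a_i^\top z(t)$ for $t>t_i$, and $u_i(t)=0$ otherwise. The $a_i$ are orthonormal and the coefficients of $\Delta^s$ are absolutely summable. So (4) yields

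$$
\mathscr R_{s,1}(u)-\mathscr R_{s,1}(z)\lesssim T^s\sqrt K\,\delta\le1 .
$$

Since $\Phi_s(\epsilon^{-2})\to\infty$ as $\epsilon\to0$, it suffices to bound $\mathscr R_{s,1}(u)$ from below.

For $1\le n\le K/(2\lambda)$, let

$$
I_n=\sum_{i=1}^{K-n}\ \sum_{t=t_i+1}^{t_{i+n}}|\Delta^su_i(t)|.
$$

Each round lies in at most $n$ of the intervals $(t_i,t_{i+n}]$, so their lengths sum to at most $nT$. There are at least $K/2$ intervals, and hence at least $K/4$ of them have length at most $4nT/K$. Applying (3) and (5) to each of these gives $I_n\gtrsim K\,(K/(nT))^{s-1}\lambda nK^{-3/2}$, that is,

$$
T^{s-1}\frac{I_n}{\sqrt n}\gtrsim\lambda\Big(\frac Kn\Big)^{s-3/2}.\tag{6}
$$

The Cauchy–Schwarz inequality gives $I_n\le\sqrt n\sum_t\|\Delta^su(t)\|$. Thus the left side of (6) is at most $\mathscr R_{s,1}(u)$. For $s>3/2$, the choice $n=1$ gives $\mathscr R_{s,1}(u)\gtrsim K^{s-3/2}$. For $s<3/2$, the choice $n=\lfloor K/(2\lambda)\rfloor$ gives $\mathscr R_{s,1}(u)\gtrsim\lambda^{s-1/2}$. These are the required bounds.

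For $s=3/2$, all scales contribute equally. Summing (6) over the powers of two $n\le\sqrt K$ gives

$$
\sqrt T\sum_{t=1}^T\sum_{i=1}^K\psi_i(t)\,|\Delta^su_i(t)|\gtrsim\lambda\ln K,
$$

where $\psi_i(t)$ is the sum of $n^{-1/2}$ over those $n$ with $i+n\le K$ and $t\in(t_i,t_{i+n}]$. If $t\in(t_{j-1},t_j]$, this requires $1\le j-i\le n$. Hence $\psi_i(t)\le4(j-i)^{-1/2}$ for $i<j$, and $\psi_i(t)=0$ for $i\ge j$. It follows that $\sum_i\psi_i(t)^2\lesssim\ln K$. Cauchy–Schwarz now gives $\mathscr R_{s,1}(u)\gtrsim\lambda\sqrt{\ln K}$, which completes the proof. ∎

## 4 Proof of Theorem 2

We begin with some properties of the parameters. The sequence $\ell_t$ is nonincreasing, with $\ell_1=\sqrt L$ and $\ell_T=2$. Since $1/\ell_t$ grows by at most $1/T$ per round, $\ell_t-\ell_{t+1}\le\theta_t$. Therefore

$$
\theta_t\le\frac LT\le2^{-J}<\frac{2L}T,\qquad0\le\theta_t-\theta_{t+1}\le\frac{2\ell_t\theta_t}T\le\theta_t^2.\tag{7}
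$$

Summing $\ell_r-\ell_{r+1}\le\theta_r$ also gives $\sum_{r=t+1}^T\theta_r\ge\ell_t-3$, so $A_t\le e^{3-\ell_t}A_T$. Thus

$$
\sqrt NG\eta_t\le(1-\sigma)\kappa_t,\qquad\text{where }\ \kappa_t:=\ell_t^2e^{3-\ell_t}\frac{\sqrt NR}{\sqrt{(1-\sigma)T}}.\tag{8}
$$

The sequence $\kappa_t$ is nondecreasing, because $\ell^2e^{-\ell}$ decreases for $\ell\ge2$. Finally, $\theta_t=L/T$ for $t\le\lceil T/2\rceil$, so $A_0\le A_T/\sqrt T\le R/G$.

Bold symbols stack the agents' vectors as rows and carry the Frobenius norm. The rows of $\mathbf g(t)$ are $g_j(X_j(t))$. Write $\|\mathbf u\|_T^2=\sum_{t=1}^T\|\mathbf u(t)\|^2$ and $Q=I-\frac1N\mathbf 1\mathbf 1^\top$. Define

$$
\mathbf e_k(t)=\mathbf v(t)-\mathbf y_k(t-1),\qquad\mathscr S=\sum_{k=1}^J\omega_k\|\mathbf e_k\|_T^2,
$$

with $\mathbf e_k(0)=0$. The quantity $\mathscr S$ is the energy that the memory dissipates. Line 6 gives

$$
\mathbf v(t)-\mathbf y_k(t)=(1-2^{-k})\mathbf e_k(t),\qquad\mathbf e_k(t)=\Delta\mathbf v(t)+(1-2^{-k})\mathbf e_k(t-1).\tag{9}
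$$

The proof has five steps:

- (a) We bound the disagreement and the increments of $\mathbf v$.
- (b) We derive an energy inequality that contains $\mathscr S$.
- (c) We deduce (1) and $\mathscr S\lesssim NR^2$.
- (d) At each time scale, we split $\Delta\mathbf z$ into a small part and a slowly varying part.
- (e) We combine the scales to obtain (2).

• *Step (a). Disagreement and increments.* We claim that, for $t\ge1$ and $0\le k\le J$,

$$
\|Q\mathbf v(t)\|\le\kappa_t,\qquad\|W\mathbf w(t)-\mathbf v(t-1)\|\le5\kappa_t,\qquad\|\mathbf e_k(t)\|\le6\cdot2^k\kappa_t.\tag{10}
$$

Assume the claim for earlier rounds. Since $\mathbf w(t)$ is a convex combination of $\mathbf v(0),\dots,\mathbf v(t-1)$, we have $\|Q\mathbf w(t)\|\le\kappa_t$. Row-wise projection does not increase $\|Q\mathbf u\|^2=\frac1{2N}\sum_{i,j}\|u_i-u_j\|^2$. So (8) gives $\|Q\mathbf v(t)\|\le\sigma\kappa_t+(1-\sigma)\kappa_t$, which is the first bound.

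Next, $\|W\mathbf w(t)-\mathbf w(t)\|=\|(W-I)Q\mathbf w(t)\|\le2\kappa_t$. By (9),

$$
\|\mathbf w(t)-\mathbf v(t-1)\|\le\sum_{k\ge1}\omega_k\|\mathbf e_k(t-1)\|\le6\kappa_t\sum_{k\ge1}m_k\le3\kappa_t.
$$

This proves the second bound. The rows of $\mathbf v(t-1)$ lie in $\mathbb Z$, so non-expansiveness of the projection gives $\|\Delta\mathbf v(t)\|\le6\kappa_t$. The third bound now follows from (9).

• *Step (b). The energy inequality.* Fix $\zeta\in\mathbb Z$ with $\|\zeta\|\le2R$, and let every row of $\boldsymbol\zeta$ equal $\zeta$. Define

$$
E(t)=\sum_{k=0}^Jm_k\|\mathbf y_k(t)-\boldsymbol\zeta\|^2,
$$

so that $E(0)\le6NR^2$. Expanding the squared norm of the convex combination in line 6, and using $\sum_k\omega_k=1$, gives

$$
E(t)-E(t-1)=\|\mathbf v(t)-\boldsymbol\zeta\|^2-\sum_{k=0}^J\omega_k\|\mathbf y_k(t-1)-\boldsymbol\zeta\|^2-\sum_{k=1}^J\omega_k(1-2^{-k})\|\mathbf e_k(t)\|^2.
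$$

From line 5, (8) and (10),

$$
\|\mathbf v(t)-\boldsymbol\zeta\|^2\le\|W\mathbf w(t)-\boldsymbol\zeta\|^2+2\eta_t\langle\mathbf g(t),\mathbf v(t-1)-\boldsymbol\zeta\rangle+11(1-\sigma)\kappa_t^2.
$$

By double stochasticity and convexity, $\|W\mathbf w(t)-\boldsymbol\zeta\|^2\le\sum_k\omega_k\|\mathbf y_k(t-1)-\boldsymbol\zeta\|^2$. Also, $T(1-\sigma)\kappa_T^2=16e^2NR^2$. Summing over $t$ therefore yields

$$
\sum_{t=1}^T\eta_t\langle\mathbf g(t),\boldsymbol\zeta-\mathbf v(t-1)\rangle+\frac{\mathscr S}4\lesssim NR^2.\tag{11}
$$

• *Step (c). Bounding the error.* We use the averaging argument of [10, 11]; see also [3]. Since $A_t=A_{t-1}+\eta_t$, lines 1–3 give

$$
\begin{aligned}
A_t\mathcal D_j(z_j(t))&\ge A_{t-1}\mathcal D_j(z_j(t-1))+\eta_t\mathcal L_j(X_j(t),v_j(t-1)),\\
A_t\mathcal L_j(x_j(t),\zeta)&\le A_{t-1}\mathcal L_j(x_j(t-1),\zeta)+\eta_t\mathcal L_j(X_j(t),\zeta).
\end{aligned}
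$$

The first inequality holds because $\mathcal L_j(X_j(t),\cdot)$ is an affine majorant of $\mathcal D_j$ that is exact at $z_j(t)$. The second is convexity.

Since $z_j(1)=0$, the point $x_j(0)$ minimizes $f_j$, and so $\mathcal L_j(x_j(0),\zeta)-\mathcal D_j(0)\le2GR$. Each $\mathcal D_j$ is $G$-Lipschitz and $\|Q\mathbf z(T)\|\le\kappa_T$, so $\sum_j\mathcal D_j(z_j(T))\le\mathcal D(\bar z(T))+\sqrt NG\kappa_T$. Both $A_0NGR$ and $A_T\sqrt NG\kappa_T$ are $\lesssim NR^2$.

Subtract the two inequalities, sum over $j$ and $t$, and apply (11). The result, with an absolute constant, is

$$
A_T\big[\mathcal L(x(T),\zeta)-\mathcal D(\bar z(T))\big]+\frac{\mathscr S}4\lesssim NR^2.
$$

Maximizing over $\zeta$ proves (1). For $\zeta=z^\star$ the bracket is nonnegative, and hence

$$
\mathscr S\lesssim NR^2.\tag{12}
$$

• *Step (d). Splitting the price increments.* Let $\mathbf d=\Delta\mathbf z$. For $1\le k\le J$, put

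$$
\mathbf r_k=\mathbf y_k-\mathbf z,\qquad P_k^2=\sum_{t=1}^T\theta_t^2\|\mathbf e_k(t)\|^2.
$$

By line 1 and (9), $\mathbf d=\mathbf p_k+\mathbf q_k$, where

$$
\mathbf p_k(t)=\theta_t(1-2^{-k})\mathbf e_k(t-1),\qquad\mathbf q_k(t)=\theta_t\mathbf r_k(t-1).
$$

By (7), $\|\mathbf p_k\|_T\le P_k\le2^{-J}\|\mathbf e_k\|_T$. Also, $\Delta\mathbf r_k=2^{-k}\mathbf e_k-\mathbf d$.

We first bound $\mathbf d$ itself. With $\boldsymbol\xi=2^{-J}\mathbf e_J-\mathbf p_J$, we have $\mathbf r_J(t)=(1-\theta_t)\mathbf r_J(t-1)+\boldsymbol\xi(t)$. Convexity of the squared norm gives

$$
\|\mathbf q_J(t)\|^2\le\theta_t\big(\|\mathbf r_J(t-1)\|^2-\|\mathbf r_J(t)\|^2\big)+\|\boldsymbol\xi(t)\|^2.
$$

The first term on the right has a nonpositive sum over $t$, because $\theta_t$ is nonincreasing and $\mathbf r_J(0)=0$. Hence $\|\mathbf q_J\|_T\le\|\boldsymbol\xi\|_T$, and so $\|\mathbf d\|_T\le3\cdot2^{-J}\|\mathbf e_J\|_T$. Since $\omega_J\ge2^{-J}/10$,

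$$
\|\mathbf d\|_T^2\le90\cdot2^{-J}\mathscr S.\tag{13}
$$

Next, $\mathbf q_k(1)=0$ and $\Delta\mathbf q_k(t+1)=(\theta_{t+1}-\theta_t)\mathbf r_k(t-1)+\theta_{t+1}\Delta\mathbf r_k(t)$. By (7),

$$
\|\Delta\mathbf q_k(t+1)\|\le\theta_t\big(\|\mathbf q_k(t)\|+2^{-k}\|\mathbf e_k(t)\|+\|\mathbf d(t)\|\big).
$$

Using $\|\mathbf q_k\|_T\le\|\mathbf d\|_T+P_k$, we conclude that

$$
\|\Delta\mathbf q_k\|_T\le2^{1-k}P_k+2^{1-J}\|\mathbf d\|_T.\tag{14}
$$

• *Step (e). Combining the scales.* Put $\alpha=s-1$, so that $\Delta^s\mathbf z=\Delta^\alpha\mathbf d$. We use the frequency splitting of real interpolation [1].

Extend $\mathbf d,\mathbf p_k,\mathbf q_k$ by the reflection $\mathbf u(2T+1-t)=\mathbf u(t)$, and by zero outside $[1,2T]$. This doubles the squared $\ell^2$ norms of each sequence and of its first difference. It leaves $\Delta^\alpha\mathbf d(t)$ unchanged for $t\le T$.

The Fourier symbol of $\Delta^\alpha$ has modulus $\gamma^\alpha$, where $\gamma(\varphi)=|1-e^{-\mathrm i\varphi}|\le2$. On the band $2^{1-k}<\gamma\le2^{2-k}$, for $1\le k\le J$,

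$$
\gamma^{2\alpha}\|\hat{\mathbf d}\|^2\lesssim4^{-\alpha k}\big(\|\hat{\mathbf p}_k\|^2+4^k\gamma^2\|\hat{\mathbf q}_k\|^2\big).
$$

At the remaining frequencies, $\gamma^{2\alpha}\lesssim4^{-\alpha J}$. Parseval's identity, (13) and (14) give

$$
\|\Delta^s\mathbf z\|_T^2\lesssim\underbrace{\sum_{k=1}^J4^{-\alpha k}P_k^2}_{=:\mathscr A}+\underbrace{2^{-J}\mathscr S\sum_{k=1}^J4^{-\alpha k}4^{k-J}}_{=:\mathscr B}.\tag{15}
$$

With $\alpha'=\min\{\alpha,3/4\}$, summing a geometric series gives $\mathscr B\lesssim(L/T)^{1+2\alpha'}\mathscr S$. The bound $P_k\le2^{-J}\|\mathbf e_k\|_T$ gives

$$
\mathscr A\le4^{-J}\mathscr S\max_{1\le k\le J}\frac{2^{(1-2\alpha)k}}{m_k}.\tag{16}
$$

Each of the three terms in $m_k$ now serves one regime.

*If $s<3/2$,* use $1/m_k\le10(J+1-k)^2$. The maximum in (16) is then $\lesssim2^{(1-2\alpha)J}$, and $\mathscr A+\mathscr B\lesssim(L/T)^{2s-1}\mathscr S$.

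*If $s=3/2$,* use $1/m_k\le10J\lesssim L$. This gives $\mathscr A+\mathscr B\lesssim L^3\mathscr S/T^2$.

*If $s>3/2$,* then $\alpha'>1/2$ and $\mathscr B\lesssim\mathscr S/T^2$. Split the sum that defines $P_k^2$ into two parts. Rounds with $\ell_t\le2k$ have $\theta_t\le4k^2/T$. Since $1/m_k\le10k^2$, they contribute $\lesssim k^62^k\mathscr S/T^2$. In the other rounds $2^k\le e^{\ell_t/2}$, so (8) and (10) give

$$
\theta_t\|\mathbf e_k(t)\|\lesssim\ell_t^4e^{-\ell_t/2}\frac{\sqrt NR}{\sqrt{1-\sigma}\,T^{3/2}}.
$$

These rounds contribute $\lesssim NR^2/((1-\sigma)T^2)$. The series $\sum_kk^62^k4^{-\alpha k}$ converges because $\alpha>1/2$. With (12), we obtain $\mathscr A+\mathscr B\lesssim NR^2/((1-\sigma)T^2)$.

Finally, $\sum_j\mathscr R_{s,2}(z_j)^2=T^{2s-1}\|\Delta^s\mathbf z\|_T^2$. In each regime, (12) and (15) therefore give (2). ∎

## 5 Concluding Remarks

We have found the least worst-case price roughness compatible with the $1/\sqrt T$ rate, for every order $s\ge1$ and every $p\in[1,2]$. Averaging as in [7] can incur polynomial roughness at every order between one and two. Memory keeps the roughness polylogarithmic up to order $3/2$, and no price-based method can go further.

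Three questions remain open. First, our upper bound controls averages over time, and we do not know whether the threshold is still $3/2$ for limits imposed in every round. Second, our hard instances have a number of constraints that grows with $T$, and the answer for a fixed number may differ. Third, Algorithm 1 needs $T$, $G$, $R$ and $\sigma$ in advance, and it would be useful to remove this requirement.

## Appendix A: Averaging alone leaves the prices oscillating

We prove Proposition 1. Let $n=\lfloor1/\eta\rfloor$, $h=2n+1$ and $z^\star=n\eta\in[1/2,1]$. Consider

$$
\underset{x\in[-1,1]}{\text{minimize}}\quad\frac\eta{2T}x^2-z^\star x\qquad\text{subject to}\quad x=0.
$$

Its optimal multiplier is $z^\star$. On this instance, [7, Algorithm 1] starts from $Z(0)=z(1)=0$ and reads

$$
Z(t)=Z(t-1)+X(t),\qquad(t+1)z(t+1)=tz(t)+\eta Z(t).
$$

Put $u(t)=t(z(t)-z^\star)/\eta$. The unique response $X(t)$ is the projection of $-Tu(t)/t$ on $[-1,1]$. It equals $-\operatorname{sign}u(t)$ whenever $u(t)$ is an integer, with $\operatorname{sign}0=0$. By induction, $u$ is integer-valued and

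$$
u(0)=0,\qquad u(1)=-n,\qquad u(t+1)-2u(t)+u(t-1)=-\operatorname{sign}u(t).
$$

The solution is $u(t)=-t(h-t)/2$ for $0\le t\le h$, continued by $u(t+h)=-u(t)$. This oscillation is never damped.

For $1\le k\le T/h-1$, we have $z(kh)=z^\star$ and

$$
|z(kh+n)-z^\star|=\frac{\eta n(n+1)}{2(kh+n)}\gtrsim\frac1k.
$$

Since $h$ has order $\sqrt T/\eta_0$, summing over $k$ gives the bound on $\mathscr R_{1,1}$.

For the second bound, take $3T/4<t\le T$, so that $t-2h>T/2$ for large $T$. Then

$$
|(1-B^h)^2z(t)|=\eta|u(t)|\Big(\frac1t+\frac2{t-h}+\frac1{t-2h}\Big)\ge\frac{4\eta|u(t)|}T.
$$

The mean of $|u|$ over $h$ consecutive rounds is $(h^2-1)/12$. Hence, whatever the prices in the first half of the run,

$$
\sum_{t=1}^T|(1-B^h)^2z(t)|\gtrsim\eta h^2\gtrsim h.\tag{17}
$$

Now factor

$$
(1-B^h)^2=\big[(1-B^h)(1-B)^{-1}\big]\,\big[(1-B^h)(1-B)^{1-s}\big]\,\Delta^s.
$$

The coefficients of the first factor have $\ell^1$ norm $h$. For $s\in[1,2]$, the coefficients of $(1-B)^{1-s}$ are nonnegative and nonincreasing, and their partial sums are the numbers $b_0,b_1,\dots$ of Section 3. The second factor therefore has $\ell^1$ norm at most $2b_{h-1}\lesssim h^{s-1}$.

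Together with (17), this gives $\sum_t|\Delta^sz(t)|\gtrsim h^{1-s}$. Thus $\mathscr R_{s,1}(z)\gtrsim(T/h)^{s-1}$, which has order $T^{(s-1)/2}$. ∎
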